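# The cost of a large logistic prediction model in kernel density estimation when group membership is missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

When group membership is missing at random (MAR), fitting a prediction model of fixed dimension does not affect the leading error of a kernel estimate of the group density. We determine how large the model may be before its estimation changes the best possible rate. We assume a correct logistic model with $q$ coefficients, $4\le q\le n$, a bounded linear predictor, and unknown verification probabilities of at least $\varepsilon\in(0,1)$. The covariate distribution is otherwise arbitrary. Over densities whose second derivative is bounded in $L^2$, the minimax mean integrated squared error has exact order $n^{-4/5}+(q/n)^{8/5}$. The upper bound comes from a conversion of the data into a sample in which a fixed fraction $\rho$ of the memberships is observed completely at random. The minimax number of labels by which such a conversion must miss an exact sample has order $q$ if $\rho<\varepsilon$, and order $\sqrt{qn}$ if $\rho>\varepsilon$. No logarithmic factors are lost.

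**Keywords:** density function; imputation; kernel smoothing; minimax lower bound; missing at random; prediction model

## 1 Introduction

In a two-stage study, an outcome and covariates are recorded for all subjects, while disease status is verified for only some of them. Smoothing the outcomes of the verified cases estimates the density of the diseased group if the status is missing completely at random (MCAR), but is generally biased under MAR. Tang et al. (2012) corrected the bias by inverse probability weighting. He et al. (2017) used a prediction model for the status instead, and showed that estimating its coefficients leaves the leading bias and variance unchanged. Their theory holds the number $q$ of coefficients fixed. However, MAR is usually made credible by adding covariates, so it matters how far this conclusion can be extended.

We answer this question for logistic prediction models with a bounded linear predictor and verification probabilities at least $\varepsilon$. With two bounded derivatives, in the norm matching the loss, the complete-data rate $n^{-4/5}$ is uniformly attainable if and only if $q=O(n^{1/2})$ for integrated squared error, and if and only if $q=O(n^{2/5})$ for squared error at a point. We also find the exact rates beyond these thresholds.

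The upper bounds follow from a result about the data set as a whole. For any fixed $\rho<\varepsilon$, the MAR sample can be converted into an MCAR sample with verification fraction $\rho$, except for $O(q)$ corrupted labels. This needs no model for the missing mechanism and no moment, eigenvalue or leverage condition on the covariates. The order $q$ is optimal, and for $\rho>\varepsilon$ the optimal order jumps to $\sqrt{qn}$.

Several lines of work are close to ours. For a discrete covariate with $q$ levels, Zeng et al. (2024) proved the lower bound $n^{-1}+q^2/(n\log n)^2$ for a MAR mean, and Tan and Syrgkanis (2026) report a matching estimate for the average treatment effect. We show that the logarithmic saving disappears for general logistic models. Balancing weights (Hirshberg and Wager, 2021) also avoid a model for the missing mechanism, but they estimate a given functional and do not produce a sample. Awan and Cai (2020) study synthetic samples for a fixed parametric model, and Axelrod et al. (2022) study the enlargement of a sample, both with distributional closeness measured by total variation or relative entropy. Here the verified subjects are selected by an unknown mechanism, and we count the labels that must be wrong. Our lower bound hides a confounder in a nearly degenerate direction of the covariates. Hidden linear structure of this kind underlies the testing lower bounds of Kong and Valiant (2018) and Chen et al. (2026).

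Section 2 gives the assumptions and reviews the existing estimates. Section 3 presents the conversion theorem, and Section 4 applies it to kernel smoothing. Section 5 constructs the least favorable example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Existing Methods

Let $(\mathbf x_i,T_i,D_i,R_i)$, $i=1,\dots,n$, be a simple random sample. Here $T_i$ is the outcome, $D_i\in\{0,1\}$ is the membership, and $R_i$ indicates verification. Put $Z_i=(1,T_i,\mathbf x_i^\top)^\top\in\mathbb R^q$. We observe $(Z_i,R_i,R_iD_i)$. Let $p=\Pr(D_i=1)$, and let $f$ be the density of $T_i$ given $D_i=1$, when it exists.

Fix known constants $B>0$ and $0<\varepsilon<1$, and let $\sigma(u)=1/(1+e^{-u})$. The class $\mathcal P$ consists of all distributions for which, almost surely and for some $\beta$,

$$R_i\perp D_i\mid Z_i,\tag{2.1}$$

$$d_i=\Pr(D_i=1\mid Z_i)=\sigma(\beta^\top Z_i),\qquad|\beta^\top Z_i|\le B,\tag{2.2}$$

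$$\pi_i=\Pr(R_i=1\mid Z_i)\ge\varepsilon.\tag{2.3}$$

Throughout, $4\le q\le n$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to positive constants that do not depend on $n$, $q$ or the distribution.

With $K_h(t)=K(t/h)/h$, the existing estimates have the form $\sum_iw_iK_h(t-T_i)/\sum_iw_i$. The Naive estimate takes $w_i=R_iD_i$. The mean score (MS) and Begg–Greenes (BG) estimates of He et al. (2017) take $w_i=R_iD_i+(1-R_i)\hat d_i$ and $w_i=\hat d_i$, where $\hat d_i$ is the fitted probability. For a fixed distribution and a second-order kernel, their Theorem 6 gives both estimates a mean integrated squared error (MISE) of order $h^4+(nh)^{-1}$, with no term involving $q$.

## 3 Conversion Based on Prediction Models

Fix $0<\rho\le1$ and let $m=\lceil\rho n\rceil$. A *conversion rule* is a randomized function of the observed data that returns labels $\hat D_1,\dots,\hat D_m\in\{0,1\}$ for the first $m$ subjects. Like the BG method, it may overwrite observed labels.

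A *reference* is a vector $(D_1^*,\dots,D_m^*)$, defined jointly with the data and the output, whose coordinates are independent Bernoulli$(d_j)$ given $Z_1,\dots,Z_n$. It need not be the subjects' actual status. Together with $Z_1,\dots,Z_n$, it has exactly the law of a study that verifies $m$ subjects chosen without regard to their data. Define

$$\Delta=\sum_{j\le m}1\{\hat D_j\ne D_j^*\},\qquad
\mathcal E(n,q,\rho)=\inf_{\text{rule}}\ \sup_{P\in\mathcal P}\ \inf_{\text{reference}}E\Delta.\tag{3.1}$$

**Theorem 1** *Assume (2.1)–(2.3). With constants depending only on $B,\varepsilon,\rho$, the following hold.*

*(a) If $\rho<\varepsilon$, then $\mathcal E(n,q,\rho)\asymp q$. Moreover, there is a single rule that has, for every $P\in\mathcal P$, a reference with*

$$E\Delta^2\lesssim q^2.\tag{3.2}$$

*(b) If $\rho>\varepsilon$, then $\mathcal E(n,q,\rho)\asymp\sqrt{qn}$.*

Thus, for fixed $q$ and $\rho<\varepsilon$, the expected number of corrupted labels stays bounded as $n$ grows. The order in (b) is attained by drawing labels independently from suitably fitted probabilities. Such draws add sampling noise to the error of the fit.

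The rule in (a) uses the error of the fit as part of the sampling noise. It first splits the subjects into strata of controlled leverage. Within each stratum, it simulates a noisy sufficient statistic of the desired labels, and then draws labels conditionally on that statistic. The condition $\rho<\varepsilon$ ensures that the verified subjects carry, on average, more information than the labels to be produced.

## 4 Bandwidth Selection and Minimax Risk

For an integer $s\ge1$, $L>0$ and $r\in\{2,\infty\}$, let $\mathcal P_r$ be the subclass of $\mathcal P$ on which $f$ has a weak derivative with $\|f^{(s)}\|_{L^r(\mathbb R)}\le L$. Let $K$ be bounded and compactly supported, with integral one and vanishing moments of orders $1,\dots,s-1$. Apply the rule of Theorem 1(a) with $\rho=\varepsilon/2$, and set

$$\hat p=\max\Big\{\frac1m\sum_{j\le m}\hat D_j,\ \sigma(-B)\Big\},\qquad
\hat f(t;h)=\frac1{m\hat p}\sum_{j\le m}\hat D_jK_h(t-T_j).\tag{4.1}$$

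Apart from the truncated denominator, this is the Naive estimate applied to the converted data.

**Theorem 2** *Uniformly over $\mathcal P$, $E(\hat p-p)^2\lesssim n^{-1}+q^2/n^2$. For $0<h\le1$ and $t\in\mathbb R$,*

$$\sup_{\mathcal P_2}E\int(\hat f-f)^2\lesssim h^{2s}+\frac1{nh}+\frac{q^2}{n^2h},\tag{4.2}$$

$$\sup_{\mathcal P_\infty}E\{\hat f(t;h)-f(t)\}^2\lesssim h^{2s}+\frac1{nh}+\frac{q^2}{n^2h^2}.\tag{4.3}$$

Balancing the terms gives, respectively,

$$h=\max\{n^{-1/(2s+1)},(q/n)^{2/(2s+1)}\},\qquad h=\max\{n^{-1/(2s+1)},(q/n)^{1/(s+1)}\}.\tag{4.4}$$

No other estimate has a better rate.

**Theorem 3** *With infima over all estimates, and constants depending only on $B,\varepsilon,s,L$,*

*(a)* $\displaystyle\inf_{\tilde f}\sup_{\mathcal P_2}E\int(\tilde f-f)^2\asymp n^{-2s/(2s+1)}+(q/n)^{4s/(2s+1)}$;

*(b)* $\displaystyle\inf_{\tilde f}\sup_{\mathcal P_\infty}E\{\tilde f(t)-f(t)\}^2\asymp n^{-2s/(2s+1)}+(q/n)^{2s/(s+1)}$;

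*(c)* $\displaystyle\inf_{\tilde p}\sup_{\mathcal P}E(\tilde p-p)^2\asymp n^{-1}+q^2/n^2$.

The terms involving $q$ have the form familiar from density estimation with a contaminated fraction $q/n$ of the observations (Liu and Gao, 2017; Uppal et al., 2020). Here they arise although every observation follows the model.

## 5 A Least Favorable Two-stage Study

We construct two populations with the same covariate distribution, the same logistic verification model and opposite disease coefficients. Fix $0<\alpha\le1/2$, $\tau>0$, a unit vector $\mathbf v\in\mathbb R^{q-2}$, and densities $g_0,g_1$. Put $\varepsilon'=(1+\varepsilon)/2$.

With probability $1-\alpha$ a subject is *typical*: $T\sim g_0$, $\mathbf x=0$, and a score $Y$ equals $0$. Otherwise the subject is *atypical*: $T\sim g_1$, the score is $Y=B$ with probability $\varepsilon'/(\varepsilon+\varepsilon')$ and $Y=-B$ otherwise, and

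$$\mathbf x=(\mathbf I-\mathbf v\mathbf v^\top)G+\tau Y\mathbf v,\qquad G\sim N(0,\mathbf I),\tag{5.1}$$

with $T,Y,G$ independent. Let $\operatorname{logit}\pi$ be the affine function of $Y$ with $\pi=\varepsilon$ at $Y=B$ and $\pi=\varepsilon'$ at $Y=-B$. In the two populations, let $d=\sigma(Y)$ and $d=\sigma(-Y)$, and draw $D$ and $R$ conditionally independently. Since $Y=\mathbf v^\top\mathbf x/\tau$, both populations belong to $\mathcal P$.

Among verified atypical subjects, $Y$ is symmetric, so half are diseased in either population. Among all atypical subjects, the diseased fraction is $1/2\pm\kappa$, where

$$\kappa=\frac{\varepsilon'-\varepsilon}{\varepsilon'+\varepsilon}\Big\{\sigma(B)-\frac12\Big\}\in(0,1/2).$$

Consequently,

$$p_\pm=\tfrac12\pm\alpha\kappa,\qquad f_\pm=(1-w_\pm)g_0+w_\pm g_1,\qquad w_\pm=\frac{\alpha(1\pm2\kappa)}{1\pm2\alpha\kappa}.\tag{5.2}$$

Let $N$ be the number of atypical subjects, which is observable. Let $\bar P_\pm$ be the laws of the observed sample, averaged over a uniformly distributed $\mathbf v$.

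**Theorem 4** *For fixed $n,q,\alpha$, the total variation distance between the restrictions of $\bar P_+$ and $\bar P_-$ to $\{N\le q-3\}$ tends to zero as $\tau\to0$.*

The confounder $Y$ is a linear function of recorded covariates. Yet, with at most $q-3$ atypical subjects, it is as inaccessible as an unrecorded one.

## 6 Discussion

Under (2.1)–(2.3) and for $\rho<\varepsilon$, the worst-case price of using $q$ coefficients to remove verification bias is of the order of $q$ corrupted labels. In particular, no modification of the MS or BG estimate can retain a MISE of order $n^{-4/5}$ uniformly over $\mathcal P_2$, with $s=2$, once $q/\sqrt n\to\infty$. Assuming a correct logistic model for verification does not help, because the example of Section 5 has one.

The results are worst-case statements. The example uses nearly collinear covariates, and better rates may hold for regular designs. The upper bounds require (2.3), which the fixed-dimensional theory of He et al. (2017) avoids. The lower bounds remain valid if it is dropped. The conversion rule is a theoretical construction, and we make no claim about its computational cost or the size of its constants. The critical case $\rho=\varepsilon$ of Theorem 1 remains open.

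## Appendix

For a matrix $M$, let $\|M\|$ be the operator norm and $\|M\|_r$ the $\ell^r$ norm of the singular values. For symmetric $M$, let $M_+$ be its positive part. We write $W_2$ for the quadratic Wasserstein distance and KL for relative entropy, applied to the laws of random vectors. Both $W_2^2$ and KL are jointly convex, so bounds obtained conditionally may be averaged.

We use four published facts.

* If $e$ has independent centered entries in $[-1,1]$, then $\|e^\top Me-Ee^\top Me\|_{L^r}\le C_r\|M\|_2$ (Rudelson and Vershynin, 2013).
* If $G$ is standard normal, then $W_2^2(X,G)\le2\,\mathrm{KL}(X\|G)$ (Talagrand, 1996).
* For independent bounded symmetric matrices, $E\operatorname{tr}\exp(\sum X_i)\le\operatorname{tr}\exp(\sum\log Ee^{X_i})$ (Tropp, 2012, Lemma 3.4).
* Suppose the laws of $X_t$, $0\le t\le1$, have finite second moments and are weakly continuous, and $\frac d{dt}E\phi(X_t)=E\{V_t^\top\nabla\phi(X_t)\}$ on $(0,1)$ for smooth compactly supported $\phi$. Then $W_2^2(X_0,X_1)\le\sup_tE\|V_t\|^2$ (Ambrosio et al., 2008, Theorem 8.3.1, with velocity $E[V_t\mid X_t]$).

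Call vectors $z_i$ in dimension at most $q$ an *$\ell$-design* if $\|z_i\|^2\le C\ell$ and $\sum z_iz_i^\top\preceq C\mathbf I$. Then $\sum\|z_i\|^2\lesssim q$ and, for $r=2,4$,

$$\Big\|\sum a_iz_i\Big\|^2\lesssim\sum a_i^2,\qquad
\Big\|\sum a_iz_iz_i^\top\Big\|_r^r\lesssim\ell\sum|a_i|^r,\qquad
\sum(z_i^\top Mz_i)^2\lesssim\ell\|M\|_2^2.\tag{A.1}$$

For the middle bound, apply Jensen's inequality to $\sum a_i(z_i^\top y)^2$ and sum over an orthonormal eigenbasis of vectors $y$. The other two follow from Cauchy–Schwarz. Monotonicity of eigenvalues also gives

$$\|M_+\|_4\le\|M-M_0\|_4\quad\text{if }M_0\preceq0,\qquad\|(M+M')_+\|_4\le\|M_+\|_4+\|M'\|_4.\tag{A.2}$$

**Lemma 1** *Let $e$ have independent centered entries in $[-1,1]$, and let $G\sim N(0,\lambda\mathbf I)$ be independent of $e$. For any fixed matrix $M$, $W_2^2(Me+G,G)\le C_\lambda\|M\|_4^4$.*

*Proof.* Rescale to $\lambda=1$. Split the singular value decomposition as $M=M'+M''$, where $M'$ contains the singular values above $1/2$. Then $E\|M'e\|^2\le4\|M\|_4^4$.

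Let $s_k\le1/2$ be the singular values of $M''$, put $A=M''^\top M''$, and let $e'$ be an independent copy of $e$. Apply $Ee^{a^\top e}\le e^{\|a\|^2/2}$ twice. With independent standard normal vectors $g,g'$, this gives

$$1+\chi^2(M''e+G\,\|\,G)=Ee^{e^\top Ae'}\le Ee^{g^\top Ag'}=\prod_k(1-s_k^4)^{-1/2}.$$

Hence $\mathrm{KL}\le\log(1+\chi^2)\le\sum s_k^4$. Talagrand's inequality and the triangle inequality finish the proof. ∎

The next lemma adapts the Stein kernel method of Ledoux et al. (2015) and Fathi (2021).

**Lemma 2** *Let $y_i$ be an $\ell$-design. Let all $\zeta_i,\zeta_i'$ be independent, centered and bounded by a constant. Put $X=\sum y_i\zeta_i$ and $X'=\sum y_i\zeta_i'$. If $\Sigma\succeq\operatorname{Cov}X+\operatorname{Cov}X'+\lambda\mathbf I$, then, with independent normal terms,*

$$W_2^2\big(X+N(0,\Sigma-\operatorname{Cov}X),\ X'+N(0,\Sigma-\operatorname{Cov}X')\big)\le C_\lambda\ell^2\Big\{q+\sum_i(E\zeta_i^3-E\zeta_i'^3)^2\Big\}.$$

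*Proof.* Put $a=t^{1/3}$, $a'=(1-t)^{1/3}$ and

$$X_t=aX+a'X'+N(0,\Sigma-a^2\operatorname{Cov}X-a'^2\operatorname{Cov}X').$$

For a small constant $c$, the normal term can be written as $c\sum y_ig_i+cG$ plus an independent normal vector, with $g_i$ and $G$ independent and standard normal.

Let $\partial_i=y_i^\top\nabla$ and $F_i(x)=E[\partial_i\phi(X_t)\mid\zeta_i=x]$, defined for all real $x$ by substitution. The contribution of $\zeta_i$ to $\frac d{dt}E\phi(X_t)$ is

$$\dot a\{E\zeta_iF_i(\zeta_i)-E\zeta_i^2\,EF_i'(\zeta_i)\}
=\dot a\,E\int_0^1\{(1-r)\zeta_i^3-\zeta_iE\zeta_i^2\}F_i''(r\zeta_i)\,dr,$$

by Taylor's formula at zero. Here $F_i''(r\zeta_i)=a^2E[\partial_i^3\phi(X_t+c\theta y_i)\mid\zeta_i]$ with $\theta=-a(1-r)\zeta_i/c$. Shifting $g_i$ by $\theta$ is equivalent to inserting the weight $\exp(\theta g_i-\theta^2/2)$.

Treat $\zeta_i'$ in the same way, and note that $\dot aa^2=-\dot a'a'^2=1/3$. We obtain

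$$\frac d{dt}E\phi(X_t)=\sum_iE\{w_i\,\partial_i^3\phi(X_t)\},$$

where $w_i$ is a function of $(\zeta_i,\zeta_i',g_i)$ with $Ew_i^2\lesssim1$ and $Ew_i=(E\zeta_i^3-E\zeta_i'^3)/6$. Two integrations by parts in $G$ give the velocity

$$V_t=c^{-2}\sum_iw_i\{(y_i^\top G)^2-\|y_i\|^2\}y_i.$$

The $w_i$ are independent, and $\max_i\sum_j|y_i^\top y_j|^3\lesssim\ell^2$. Therefore

$$E\|V_t\|^2=2c^{-4}\sum_{i,j}E(w_iw_j)(y_i^\top y_j)^3\lesssim\sum\|y_i\|^6+\ell^2\sum(Ew_i)^2.$$

Since $\sum\|y_i\|^6\lesssim q\ell^2$, the claim follows. ∎

A random subset of a design can miss some directions. The next lemma restores them with few extra points.

**Lemma 3** *Suppose $\sum_{i\in P}z_iz_i^\top+\Lambda=\mathbf I$ in dimension at most $q$, with $\Lambda\succeq0$ and $\|z_i\|^2\le\ell\le1$. Let $I$ contain each $i\in P$ independently with probability at least $2\theta>0$. There is $c_0=c_0(\theta)>0$ such that a smallest set $I^+\subset P\setminus I$ with*

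$$\sum_{I\cup I^+}z_iz_i^\top+\Lambda\succeq c_0\mathbf I$$

*satisfies $E|I^+|\le C_\theta q\ell^2$.*

*Proof.* Couple $I\supset I'\cup I''$, where $I'$ and $I''$ are independent Bernoulli$(\theta)$ subsets. Put $A=\sum_{I'}z_iz_i^\top+\Lambda$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$\log E\exp\{-1_{I'}(i)z_iz_i^\top/\ell\}\preceq-\theta z_iz_i^\top/(2\ell).$$

Tropp's inequality gives $E\operatorname{tr}e^{-A/\ell}\le qe^{-\theta/(2\ell)}$. Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues at most $\theta/4$. Then $E\operatorname{rank}\Pi\le qe^{-\theta/(4\ell)}\lesssim q\ell^2$.

Condition on $I'$ and work in the range of $\Pi$. Put $y_i=\Pi z_i$ and $c=\theta/6$. Start from $M=(c/2)\mathbf I$ and visit each $i\in P$ in turn, computing $x=y_i^\top M^{-1}y_i$.

* If $x>1$, mark $i$ and add $(1-c)y_iy_i^\top$ to $M$. This raises $\log\det M$ by at least $\log(3/2)$.
* If $x\le1$, add $\{1_{I''}(i)-c\}y_iy_i^\top$. The matrix stays positive definite, and the conditional expected change of $\log\det M$ is at least $\theta x/3-2cx=0$.

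Always $M\preceq(1+c/2)\mathbf I$, so the expected number of marked indices is at most $C\operatorname{rank}\Pi$.

Let $A'$ be $\Lambda$ plus the sum of $z_iz_i^\top$ over the union of $I$ and the marked set. Then $A\preceq A'\preceq\mathbf I$. Positivity of the final $M$ gives $y^\top A'y\ge(c/2)\|y\|^2$ on the range of $\Pi$. For an arbitrary $y$,

$$\|y-\Pi y\|^2\le(4/\theta)\,y^\top A'y,\qquad
\sqrt{c/2}\,\|\Pi y\|\le(y^\top A'y)^{1/2}+\|y-\Pi y\|.$$

Hence $A'\succeq c_0\mathbf I$, and the marked indices outside $I$ form an admissible set. ∎

We now convert one stratum. Fix a smooth function $\psi$ that equals $\sigma$ near $[-B,B]$, with $c\le\psi'\le1$ on $\mathbb R$ and with $\psi'',\psi'''$ bounded. For $|\eta|\le B$, the values $\psi(\eta),\psi'(\eta),\psi''(\eta)$ are the first three cumulants of Bernoulli$(\sigma(\eta))$. For an index set $I$, write

$$J_I(b)=\sum_I\psi'(z_i^\top b)z_iz_i^\top.$$

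**Lemma 4** *Let $I_0,I_1,I_2,V,S$ be disjoint finite index sets with fixed vectors $z_i$ in dimension at most $q$. Suppose $\|z_i\|^2\le\ell\le1$ and $|\eta_i|\le B$, where $\eta_i=z_i^\top\beta$. Suppose that $\sum z_iz_i^\top\preceq\mathbf I$ over each of the five sets, and that $\sum z_iz_i^\top\succeq c_0\mathbf I$ over each $I_a$.*

*For $i\notin S$, we observe independent Bernoulli variables $D_i$ with means $d_i+\xi_i$, where $d_i=\sigma(\eta_i)$. Fix $\gamma,\delta>0$, and put $H(b)=J_S(b)+\delta\mathbf I$ and*

$$\omega=q\ell^2+\sum\xi_i^2+\big\|\{(1+\gamma)H(\beta)-J_V(\beta)\}_+\big\|_4^4.$$

*There is a rule, not depending on $\beta$ or the $\xi_i$, whose output satisfies*

$$\mathrm{KL}\Big((\hat D_j)_{j\in S}\ \Big\|\ \bigotimes_{j\in S}\mathrm{Bernoulli}(d_j)\Big)\le C(B,c_0,\gamma,\delta)\,\omega.$$

*Proof.* **Step 1: pilot estimates.** For $a=0,1,2$, let $b_a$ solve

$$\sum_{I_a}z_i\{D_i+o_i-\psi(z_i^\top b)\}=0.\tag{A.3}$$

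The offsets are $o_i=0$ on $I_0$ and

$$o_i=\tfrac12\psi''(z_i^\top b_0)\,z_i^\top J_{I_a}(b_0)^{-1}z_i\qquad\text{on }I_a,\ a=1,2.$$

They are a bias correction in the manner of Firth (1993). The left side of (A.3) is the gradient of a strongly concave function. Thus $b_a$ exists uniquely, and $\|b_a-b\|$ is at most a constant times the norm of the left side at $b$.

Define

$$e_i=D_i-ED_i,\qquad u_a=J_{I_a}(\beta)^{-1}\sum_{I_a}z_ie_i,\qquad\mu_{ai}=\min\{1,|z_i^\top(b_a-\beta)|\}.$$

For fixed $y$ and $r$, we have $\|y^\top u_a\|_{L^r}\lesssim\|y\|$. Evaluating (A.3) at $\beta+u_0$ and using (A.1) gives

$$E\|b_0-\beta-u_0\|^2\lesssim\sum_{I_0}\{\xi_i^2+E(z_i^\top u_0)^4\}\lesssim q\ell+\sum\xi_i^2.\tag{A.4}$$

Also $\mu_{ai}^4\lesssim(z_i^\top u_a)^4+\{z_i^\top(b_a-\beta-u_a)\}^2$. With sums over all five sets, it follows that, for $a=0$,

$$\ell E\|b_a-\beta-u_a\|^2+\ell^2E\sum\mu_{ai}^2+\ell E\sum\mu_{ai}^4\lesssim\omega.\tag{A.5}$$

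Now let $a\in\{1,2\}$ and put $o_i^*=\frac12\psi''(\eta_i)E(z_i^\top u_a)^2$. Since $\operatorname{Var}e_i=\psi'(\eta_i)+O(|\xi_i|)$, the inverse identity and (A.1) give

$$\|J_{I_a}(b_0)^{-1}-\operatorname{Cov}u_a\|_2^2\lesssim\ell\sum(\mu_{0i}^2+\xi_i^2).$$

By (A.1) again,

$$E\sum_{I_a}(o_i-o_i^*)^2\lesssim\ell^2E\sum(\mu_{0i}^2+\xi_i^2)\lesssim\omega.$$

Set

$$v_a=-J_{I_a}(\beta)^{-1}\sum_{I_a}z_i\{\tfrac12\psi''(\eta_i)(z_i^\top u_a)^2-o_i^*\}.$$

The variable $y^\top v_a$ is a centered quadratic form in $(e_i)_{I_a}$. By (A.1), its matrix has squared Frobenius norm at most $C\ell\|y\|^2$. Hence

$$\|y^\top v_a\|_{L^r}\lesssim\sqrt\ell\,\|y\|.\tag{A.6}$$

At $b=\beta+u_a+v_a$, the left side of (A.3) equals $\sum z_i(\xi_i+o_i-o_i^*-r_i)$, where

$$|r_i|\lesssim|z_i^\top u_a|^3+|z_i^\top u_a||z_i^\top v_a|+|z_i^\top v_a|^2.$$

Thus $Er_i^2\lesssim\ell^2\|z_i\|^2$, and

$$E\|b_a-\beta-u_a-v_a\|^2\lesssim\omega.\tag{A.7}$$

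In particular, (A.5) also holds for $a=1,2$.

Let a bar denote the average over $a=1,2$, and define the jackknifed predictions

$$\hat d_i=2\psi(z_i^\top\bar b)-\tfrac12\psi(z_i^\top b_1)-\tfrac12\psi(z_i^\top b_2).$$

This expression is Lipschitz in the two predictors, so (A.7) allows us to replace $b_a$ by $\beta+u_a+v_a$. In the Taylor expansion the pure squares cancel, and the remainder is bounded as $r_i$ was. We obtain

$$\hat d_i=d_i+\psi'(\eta_i)z_i^\top(\bar u+\bar v)+\tfrac12\psi''(\eta_i)(z_i^\top u_1)(z_i^\top u_2)+r_i',\qquad E\sum r_i'^2\lesssim\omega.\tag{A.8}$$

**Step 2: the rule.** Put $H_0=H(b_0)$, $J_0=J_V(b_0)$ and

$$\tilde J=J_0+\{(1+\gamma)H_0-J_0\}_+,\qquad\Gamma=H_0\tilde J^{-1},\qquad\lambda=\frac{\gamma\delta}{5(1+\gamma)}.$$

Since $\tilde J\succeq J_0$ and $\tilde J\succeq(1+\gamma)H_0$, we have $\|\Gamma\|\le C$ and

$$H_0-\Gamma J_0\Gamma^\top\succeq H_0-H_0\tilde J^{-1}H_0\succeq5\lambda\mathbf I.$$

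Choose a constant $\lambda'>0$ so small that

$$\Xi_S=\lambda'\sum_Sz_jz_j^\top,\qquad\Xi_V=\lambda'\,\Gamma\Big(\sum_Vz_iz_i^\top\Big)\Gamma^\top$$

always satisfy $\Xi_S+\Xi_V\preceq\lambda\mathbf I$. For $i\in S\cup V$, draw conditionally independent two-valued variables $\zeta_i$ with mean zero, variance $\lambda'$ and third moment $\psi''(z_i^\top b_0)$. Such variables exist and are bounded by a constant.

Let $\hat\nu_i$ be $\psi'(z_i^\top b_1)$ clipped to the interval $\psi'(z_i^\top b_0)\pm\lambda'$. Then

$$\Omega=\sum_S\hat\nu_jz_jz_j^\top+\delta\mathbf I-\Gamma\Big(\sum_V\hat\nu_iz_iz_i^\top\Big)\Gamma^\top-\Xi_S-\Xi_V\succeq3\lambda\mathbf I.$$

Generate

$$\hat U=\sum_Sz_j(\hat d_j+\zeta_j)+\delta\bar b+\Gamma\sum_Vz_i(D_i-\hat d_i-\zeta_i)+N(0,\Omega).$$

Finally, output $y\in\{0,1\}^S$ with probability proportional to

$$\exp\Big\{-\Big\|\hat U-\sum_Sz_jy_j\Big\|^2\Big/(2\delta)\Big\}.\tag{A.9}$$

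Sampling given a perturbed statistic is related to the approximate co-sufficient sampling of Barber and Janson (2022).

**Step 3: reduction to a transport bound.** Let $D_j^*$ be independent Bernoulli$(d_j)$, and put

$$U=\sum_Sz_jD_j^*+N(\delta\beta,\delta\mathbf I).$$

In the joint density of $(D^*,U)$, the factors $\exp(\pm\beta^\top\sum z_jy_j)$ cancel. The conditional law of $D^*$ given $U$ is therefore (A.9) with $U$ in place of $\hat U$. By data processing, it suffices to bound $\mathrm{KL}(\hat U\|U)$.

Define $\hat U^-$ and $U^-$ by subtracting $\lambda\mathbf I$ from the covariances of the normal terms. Convexity of KL gives

$$\mathrm{KL}(\hat U\|U)\le W_2^2(\hat U^-,U^-)/(2\lambda).$$

We pass from $\hat U^-$ to $U^-$ by five replacements, each with squared $W_2$ cost $O(\omega)$.

**Step 4: the replacements.** Write $H=H(\beta)$, $J=J_V(\beta)$, $Q=H-\Gamma J$ and

$$\dot J_I(u)=\sum_I\psi''(\eta_i)(z_i^\top u)z_iz_i^\top.$$

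Note that $\dot J_I(u)g=\dot J_I(g)u$. Since $Q=(H-H_0)+\Gamma(\tilde J-J)$, the bounds (A.1), (A.2) and (A.5) give

$$E\|Q\|_4^4\lesssim\omega.\tag{A.10}$$

By (A.1), any random vector $u$ with $\|y^\top u\|_{L^4}\lesssim\|y\|$ for all fixed $y$ satisfies

$$E\|\dot J_I(u)\|_4^4\lesssim q\ell^2.\tag{A.11}$$

*(i) Remainders.* Put $X=\Gamma\sum_Vz_i(e_i-\zeta_i)$. By (A.7) and (A.8),

$$\hat U^-=EU+\sum_Sz_j\zeta_j+Q\bar u+\tfrac12\{\dot J_S(u_2)-\Gamma\dot J_V(u_2)\}u_1+X+N(0,\Omega-\lambda\mathbf I)+Q\bar v+r,$$

where $E\|r\|^2\lesssim\omega$. The matrix $Q$ depends only on the labels in $I_0$, so it is independent of $\bar v$. By (A.6) and (A.10),

$$E\|Q\bar v\|^2\lesssim\ell E\|Q\|_2^2\le q\ell^2+E\|Q\|_4^4\lesssim\omega.$$

We drop $Q\bar v+r$.

*(ii) The verified residuals.* Condition on the three pilot samples. The third moment of $e_i-\zeta_i$ is $O(\mu_{0i}+|\xi_i|)$. Apply Lemma 2 with $y_i=\Gamma z_i$ and $X'=0$. It replaces $X+N(0,\Omega-\lambda\mathbf I)$ by $N(0,\operatorname{Cov}X+\Omega-\lambda\mathbf I)$. By (A.5), the expected cost is $O(\omega)$.

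*(iii) The estimated covariance.* Set aside an independent $N(0,\lambda\mathbf I)$ from this normal vector. The remaining covariance is at least $\lambda\mathbf I$, and it equals $\Sigma+F+F'$, where

$$\Sigma=H-\Xi_S-2\lambda\mathbf I\succeq2\lambda\mathbf I,\qquad F=\dot J_S(u_1)-\Gamma\dot J_V(u_1)\Gamma^\top.$$

Here $\Sigma$ is deterministic. Clipping changes $\psi'(z_i^\top b_1)$ by $O(\mu_{0i}^2+\mu_{1i}^2)$, because $(|x|-\lambda')_+\le x^2/\lambda'$. Thus $F'$ is a combination of the matrices $z_jz_j^\top$ and $\Gamma z_iz_i^\top\Gamma^\top$, with coefficients bounded by

$$C\{\mu_{0i}^2+\mu_{1i}^2+(z_i^\top u_1)^2+|z_i^\top(b_1-\beta-u_1)|+|\xi_i|\},$$

where $\xi_i=0$ on $S$. By (A.1) and (A.5), $E\|F'\|_2^2\lesssim\omega$.

Let $g\sim N(0,\Sigma^{-1})$ be independent of everything else. The vector $(\Sigma+F/2)g$ has conditional covariance $\Sigma+F+F\Sigma^{-1}F/4$. For $A\succeq\lambda\mathbf I$ and $A'\succeq0$,

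$$W_2(N(0,A),N(0,A'))\le\|A^{1/2}-A'^{1/2}\|_2\le\lambda^{-1/2}\|A-A'\|_2.$$

We may therefore replace $N(0,\Sigma+F+F')$ by $(\Sigma+F/2)g$. By (A.11), the cost is at most $CE(\|F'\|_2^2+\|F\|_4^4)\lesssim\omega$.

*(iv) The pilot errors.* The vector has now become

$$EU+\sum_Sz_j\zeta_j+\Sigma g+\tfrac12Qu_2+\tfrac12Mu_1+N(0,\lambda\mathbf I),$$

where

$$M=Q+\dot J_S(u_2+g)-\Gamma\dot J_V(u_2+\Gamma^\top g).$$

By (A.10) and (A.11), $E\|M\|_4^4\lesssim\omega$. The vector $u_1$ is independent of $M$ and of all the other terms. It is the image of $(e_i)_{I_1}$ under a fixed matrix of bounded operator norm. Lemma 1, applied conditionally, removes $Mu_1/2$. A second application removes $Qu_2/2$.

*(v) The target labels.* What remains is

$$EU+\sum_Sz_j\zeta_j+N(0,H-\Xi_S-\lambda\mathbf I).$$

Condition on $b_0$, and apply Lemma 2 to $\zeta_j$ and $D_j^*-d_j$. The total covariance is $H-\lambda\mathbf I\succeq J_S(\beta)+\Xi_S+\lambda\mathbf I$, and the third moments differ by $O(\mu_{0j})$. This replaces the vector by $U^-$, at expected cost $O(\omega)$ by (A.5). ∎

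**Proof of Theorem 1, upper bounds.** Suppose $\rho<\varepsilon$. Choose $\rho'>\rho$ and $\alpha_0,\gamma>0$ with $(1+\gamma)\rho'<(1-3\alpha_0)\varepsilon$.

Draw a Bernoulli$(\rho')$ subset $\mathcal S$ of $\{1,\dots,n\}$, independently of the data. Renumber the subjects so that the original first $|\mathcal S|$ subjects occupy the positions in $\mathcal S$. The renumbered sample is i.i.d. and independent of $\mathcal S$. By Hoeffding's inequality,

$$E(m-|\mathcal S|)_+^2\le n^2e^{-2n(\rho'-\rho)^2}\lesssim1.$$

It therefore suffices to label $\mathcal S$. Assign each verified subject independently to pilot group $0$, $1$ or $2$ with probability $\alpha_0$ each, and otherwise to the main group. From now on, condition on all the $Z_i$.

*Strata.* We use a regularized form of the outlier removal of Dunagan and Vempala (2004). Put $N_k=12qk2^k$. Let $k^*$ be the least $k\ge1$ with $N_k\ge n$, so that $N_{k^*}\le24n$. Start from $A_{k^*}=\{1,\dots,n\}$.

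For $k=k^*,\dots,1$, set $\ell=2^{-k}$ and work in the span of $\{Z_i:i\in A_k\}$. For $P\subset A_k$, write

$$M_P=\sum_PZ_iZ_i^\top+\ell^3\sum_{A_k}Z_iZ_i^\top.$$

Begin with $P=A_k$. As long as some $i\in P$ has $Z_i^\top M_P^{-1}Z_i>\ell$, remove one such index. Call the final set $P_k$, and let $A_{k-1}=A_k\setminus P_k$.

Each removal multiplies $\det M_P$ by at most $1-\ell$. In total, the determinant can fall by a factor of at most $(1+\ell^{-3})^q$. Hence $|A_{k-1}|\le3qk2^k$. It follows that $|A_k|\le N_k$ for $k\ge1$, and $|A_0|\le6q$. Subjects in $A_0$ receive arbitrary labels.

*Applying Lemma 4.* Fix $k$. Put $z_i=M_{P_k}^{-1/2}Z_i$ for $i\in A_k$, and transform $\beta$ so that the linear predictors are unchanged. With $\Lambda=\ell^3\sum_{A_k}z_iz_i^\top$, we have

$$\sum_{P_k}z_iz_i^\top+\Lambda=\mathbf I,\qquad\|z_i\|^2\le\ell\quad(i\in P_k).$$

Let $I_0,I_1,I_2,V$ be the four verified groups within $P_k$. Let $S$ be a separate copy of $\mathcal S\cap P_k$. We add two kinds of artificial subjects, each labelled by an independent fair coin.

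1. To each $I_a$, add copies of the vectors in the set $I_a^+$ of Lemma 3, with $2\theta=\alpha_0\varepsilon$. Their expected contribution to $\sum\xi_i^2$ is $O(q\ell^2)$.
2. To each of the four groups, add $2^k$ copies of $\ell^2z_i$ for every $i\in A_k$. Their Gram matrix is $\Lambda$. Their squared norms are at most $\ell$, since $\ell^3\|z_i\|^2\le1$. Their predictors are at most $\ell^2B$ in absolute value, so they contribute $O(N_k\ell^3)$ to $\sum\xi_i^2$.

By MAR, given the $R_i$ and all assignments, the real labels are independent and have $\xi_i=0$. All the hypotheses of Lemma 4 now hold.

Averaging over verification and assignments gives

$$E\{J_V(\beta)-(1+\gamma)J_S(\beta)\}\succeq c_1\mathbf I,\qquad c_1=\sigma'(B)\{(1-3\alpha_0)\varepsilon-(1+\gamma)\rho'\}.$$

Take $\delta=c_1/(1+\gamma)$. By (A.2), the last term of $\omega$ is at most $\|\sum_{P_k}a_iz_iz_i^\top\|_4^4$, where the $a_i$ are independent, centered and bounded. In the expected trace of the fourth power, only paired indices survive. This expectation is therefore at most $C\ell^2\sum_{i,j}(z_i^\top z_j)^2\lesssim q\ell^2$.

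Let $\mathrm{KL}_k$ be the conditional relative entropy of the output in stratum $k$. We have shown that

$$E\,\mathrm{KL}_k\lesssim E\omega\lesssim qk4^{-k}.\tag{A.12}$$

*Coupling.* Given verification and assignments, the strata use independent labels and independent randomization. In each stratum we use the sequential coupling of Marton (1986). Let $p_j$ be the conditional probability that $\hat D_j=1$ given the earlier outputs. With independent uniform variables $\upsilon_j$, realize

$$\hat D_j=1\{\upsilon_j\le p_j\},\qquad D_j^*=1\{\upsilon_j\le d_j\}.$$

Completed by independent draws for the remaining subjects, $D^*$ is a reference.

The chain rule and Pinsker's inequality give $E\sum(p_j-d_j)^2\le E\,\mathrm{KL}_k/2$. By Cauchy–Schwarz and (A.12),

$$\Big\|\sum|p_j-d_j|\Big\|_{L^2}\le t_k:=(N_kE\,\mathrm{KL}_k/2)^{1/2}\lesssim qk2^{-k/2}.$$

The number of disagreements in the stratum is $\sum|p_j-d_j|$ plus a martingale with variance at most $t_k$. Hence

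$$\|\Delta\|_{L^2}\le C+6q+\sum_k(t_k+\sqrt{t_k})\lesssim q,$$

which proves (3.2).

For (b), use the same strata and the augmented group $I_0$, with $\alpha_0=1/4$, say. Label each $j\in P_k$ by $1\{\upsilon_j\le\sigma(z_j^\top b_0)\}$, and take $D_j^*=1\{\upsilon_j\le d_j\}$. By (A.4), $E\|b_0-\beta\|^2\lesssim q$ in every stratum. Therefore

$$E\Delta\lesssim q+\sum_{k\le k^*}\sqrt{qN_k}\lesssim\sqrt{qn}.\qquad∎$$

**Proof of Theorem 2.** Put $\hat\Phi=\hat p\hat f$, and let $\Phi^*(t)=m^{-1}\sum D_j^*K_h(t-T_j)$ for the reference in (3.2). Then

$$\|\hat\Phi-\Phi^*\|_{L^2}\lesssim\frac\Delta{m\sqrt h},\qquad\|\hat\Phi-\Phi^*\|_{L^\infty}\lesssim\frac\Delta{mh}.$$

The function $\Phi^*$ is an i.i.d. average with mean $pK_h*f$. On $\mathcal P_r$, Taylor's formula gives $\|K_h*f-f\|_{L^r}\lesssim h^s$. Taking $h=1$ also shows that $\|f\|_{L^r}\lesssim1$. The integrated variance of $\Phi^*$ is $O((mh)^{-1})$, and on $\mathcal P_\infty$ so is its pointwise variance.

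Since $p\ge\sigma(-B)$,

$$|\hat p-p|\le\Big|m^{-1}\sum D_j^*-p\Big|+\Delta/m.$$

All the claims follow from (3.2), the bound $\hat p\ge\sigma(-B)$, and the identity

$$\hat f-f=\{\hat\Phi-pf+(p-\hat p)f\}/\hat p.\qquad∎$$

The remaining lower bounds use Theorem 4, which we prove next.

**Proof of Theorem 4.** Condition on the subjects' types, with $N\le q-3$, and on all $(T_i,Y_i,R_i,D_i)$. These variables are independent of $\mathbf v$. After averaging over $\mathbf v$, the joint law of the $N$ atypical covariate vectors is orthogonally invariant. It is thus obtained from the law of their Gram matrix by a fixed randomization.

By (5.1), the Gram matrix is an $N\times N$ Wishart matrix with $q-3$ degrees of freedom, translated by $\tau^2(Y_iY_j)_{i,j}$. This Wishart law has a Lebesgue density, because $N\le q-3$. Translation is continuous in $L^1$. Hence, as $\tau\to0$, the conditional law of the covariates converges in total variation to a law that depends only on the types. The convergence is uniform over the finitely many values of $(Y_i)$.

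The remaining observations, namely the types and $(T_i,R_i,R_iD_i)$, have the same law in the two populations. ∎

**Proof of Theorem 1, lower bounds.** We first show that $\mathcal E\gtrsim q$ for every $\rho$. In Section 5, take $n\alpha=\kappa\rho(q-3)$. For any rule, let $\Theta$ count the atypical $j\le m$ with $\hat D_j=1$. For any reference, the corresponding count has mean $m\alpha(1/2\pm\kappa)$.

Since $0\le\Theta\le N$, Theorem 4 gives, uniformly over rules as $\tau\to0$,

$$|\bar E_+\Theta-\bar E_-\Theta|\le E[N1\{N>q-3\}]+o(1)\le\frac{EN(N-1)}{q-3}+o(1)\le\frac{(n\alpha)^2}{q-3}+o(1).$$

Thus

$$2\mathcal E\ge2m\alpha\kappa-\frac{(n\alpha)^2}{q-3}\ge\kappa^2\rho^2(q-3)\gtrsim q.$$

Now let $\rho>\varepsilon$. Take $\pi\equiv\varepsilon$, and let $\mathbf x$ be uniform on the $q-2$ coordinate vectors and independent of $T$. Give the disease probabilities of these cells independent uniform priors on $[\sigma(-B),\sigma(B)]$.

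Consider one cell, with disease probability $d$. Let it contain $m_1$ of the first $m$ subjects, and $n_1$ verified subjects in all. Its number of disagreements is at least

$$\Big|\sum(\hat D_j-d)\Big|-\Big|\sum(D_j^*-d)\Big|,\tag{A.13}$$

where the sums run over those $m_1$ subjects. Averaged over the prior, the first term has mean at least $E\{m_1r(n_1)\}$, where $r(k)$ is the Bayes absolute-error risk for $d$ from $k$ Bernoulli trials. The posterior is a truncated beta law. Its normal limit and Fatou's lemma give

$$\liminf_{k\to\infty}\sqrt k\,r(k)\ge c_*:=E|N(0,1)|\cdot E\sqrt{d(1-d)}.$$

Put $\bar n=n/(q-2)$. Along any sequence with $\bar n\to\infty$, we have $m_1/\bar n\to\rho$ and $n_1/\bar n\to\varepsilon$ in probability. By the central limit theorem and bounded second moments, the second term of (A.13) has mean $(c_*+o(1))\sqrt{\rho\bar n}$. The mean of (A.13) is therefore at least

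$$\{c_*(\rho/\sqrt\varepsilon-\sqrt\rho)-o(1)\}\sqrt{\bar n}.$$

The leading constant is positive. Summing over cells gives $\mathcal E\gtrsim\sqrt{qn}$ whenever $\bar n$ exceeds a constant. For bounded $\bar n$, we have $\sqrt{qn}\lesssim q$, and the first bound suffices. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 2 and (4.4).

For the lower bounds, first take $\beta=0$, $\mathbf x=0$ and $\pi\equiv1$. This is ordinary density estimation, whose minimax squared risk has order $n^{-2s/(2s+1)}$ in both settings (Farrell, 1972; Bretagnolle and Huber, 1979). Varying only the intercept gives the Bernoulli lower bound $n^{-1}$ in (c).

For the terms involving $q$, take $\alpha=(q-3)/(2n)\asymp q/n$ in Section 5. Markov's inequality gives $\Pr(N>q-3)\le1/2$. By Theorem 4, the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $3/4$ for small $\tau$. The targets in (5.2) do not depend on $\mathbf v$ or $\tau$. Le Cam's two-point argument therefore bounds each risk below by a constant times the squared distance between the two targets. Since $p_+-p_-=2\alpha\kappa$, this proves (c).

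From (5.2),

$$w_\pm\le2\alpha,\qquad w_+-w_-=\frac{4\alpha\kappa(1-\alpha)}{1-4\alpha^2\kappa^2}\ge2\alpha\kappa.$$

Let $\varphi$ be a smooth compactly supported density with $\varphi(0)>0$, and put $g_1=h^{-1}\varphi((\cdot-t)/h)$. Let $g_0$ be a smooth density whose support is disjoint from that of $g_1$, wide enough that $\|g_0^{(s)}\|_{L^r}\le L/2$.

For $r=2$, take $h=C\alpha^{2/(2s+1)}$. With $C$ large enough, $\|f_\pm^{(s)}\|_{L^2}\le L$, and

$$\int(f_+-f_-)^2\gtrsim\alpha^2/h\asymp\alpha^{4s/(2s+1)}.$$

For $r=\infty$, take $h=C\alpha^{1/(s+1)}$. With $C$ large enough, $\|f_\pm^{(s)}\|_{L^\infty}\le L$, and

$$\{f_+(t)-f_-(t)\}^2\gtrsim\alpha^2/h^2\asymp\alpha^{2s/(s+1)}.$$

This proves (a) and (b). ∎
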